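\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage{xcolor}
\usepackage[framemethod=tikz]{mdframed}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ptrue}{\mathbb{P}^\star}
\newcommand{\Pemp}{\hat{\mathbb{P}}}
\newcommand{\Strue}{\bm{\Sigma}^\star}
\newcommand{\Semp}{\hat{\bm{\Sigma}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kopt}{\mathbf{K}^\star}
\newcommand{\Kdr}{\mathbf{K}^\star_{\mathrm{dr}}}
\newcommand{\Jdr}{J_{\mathrm{dr}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ball}{\mathbb{B}_{\mathbb{W}}^{\rho}(\hat{\mathbb{P}})}
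\newcommand{\asq}{{\alpha^\star}^2}

\title{\LARGE \bf
An Elementary Proof of the Bound on the Price of\\
Distributional Robustness in Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust (DR) controllers give up some performance in exchange for protection against errors in the disturbance model. Martin and Belgioioso recently bounded this loss for data-driven Wasserstein DR linear quadratic control. Their proof places the true law inside the ambiguity set by means of the Fournier--Guillin concentration theorem. We give a short, self-contained proof that removes this step. Adding isotropic noise to the empirical law produces a member of the ambiguity set that, once the sample covariance is accurate, is at least as costly as the true law for every controller. The probabilistic part then reduces to scalar Chernoff bounds. We recover the full theorem with explicit constants, and the admissible radius improves from order $N^{-1/d}$ to order $N^{-1/4}$ for $N$ samples in dimension $d>4$. The same estimates show that order $\epsilon^{-2}$ samples, in place of $\epsilon^{-d}$, suffice for a relative suboptimality of $\epsilon$.
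\end{abstract}

\section{Introduction}
Controllers are often designed from a finite record of past disturbances, and a policy fitted to that record may do poorly on new ones. Wasserstein distributionally robust (DR) control guards against this by minimizing the worst expected cost over a ball of distributions around the empirical law~\cite{esfahani2018,kuhn2019,taskesen2023}. The protection has a price, namely, the cost incurred beyond that of an oracle who knows the true law.

For finite-horizon linear quadratic problems, Martin and Belgioioso~\cite[Theorem~1]{martin2026} bound this price, with high probability, by a quadratic function of the radius of the ball. Following the approach of~\cite{esfahani2018}, they first show that the ball is likely to contain the true law. This rests on the concentration theorem of Fournier and Guillin~\cite[Theorem~2]{fournier2015}, whose proof requires a multiscale analysis of the empirical measure. They treat the centering of the samples with subgaussian estimates and a net of the sphere, and they return from distributions to covariances through Gelbrich's inequality~\cite{gelbrich1990} and a further matrix inequality. Most of this effort goes into approximating an entire distribution, of which the cost sees only the covariance.

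In this paper, we prove their theorem without any of these tools. The ball only needs to contain \emph{some} law whose covariance dominates the true one, and we obtain such a law by spending the whole transport budget on independent noise. The rest of the proof uses only the triangle, Markov, and Jensen inequalities.

Several ingredients have precedents. The reduction of the cost to covariances, the estimate in Lemma~\ref{le:cost}, and the comparison with the oracle inside the DR problem all come from~\cite{martin2026}. We prove that estimate by the $L^2$ triangle inequality, which is the easy direction of the square-root regularization identities in~\cite{blanchet2019}. The closest statistical results are those of Kuhn et al.~\cite[Theorems~21 and~22]{kuhn2019} and Nguyen et al.~\cite{nguyen2021}, who calibrate Gelbrich ambiguity sets at the rate $N^{-1/2}$ by concentration of moments. When the nominal covariance is nonsingular, \cite[Proposition~1]{nguyen2021} also identifies the moments attained in a Wasserstein ball. The constant in~\cite[Theorem~21]{kuhn2019} depends on the true covariance, however, whereas the radius in~\cite{martin2026} may depend on the true law only through its tail parameters and dimension.

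In a wider context, guarantees for Wasserstein balls that miss the true law are developed in~\cite{blanchet2019,gao2023}, an inflated sample covariance is used for PAC-Bayesian control certificates in~\cite{herceg2026}, and the link between added noise and quadratic regularization is classical~\cite{bishop1995}. Our contribution is to observe that one explicit noisy law can replace the transport theory in the proof of~\cite[Theorem~1]{martin2026}.

\section{Problem Statement}
We adopt the setting of~\cite{martin2026}. The system
\begin{equation}
\label{eq:system}
x_{t+1}=A_tx_t+B_tu_t+w_t\,,\quad y_t=C_tx_t+v_t\,,
\end{equation}
runs for $T$ steps and is driven by the random vector $\bxi=(x_0,w_0,\dots,w_{T-2},v_0,\dots,v_{T-1})\in\mathbb{R}^d$. Write $\mathbf{x},\mathbf{u},\mathbf{y}$ for the stacked trajectories, and $\mathcal{K}$ for the set of lower block-triangular matrices $\K$, which define the causal policies $\mathbf{u}=\K\mathbf{y}$. Given $\mathbf{Q}\succeq0$ and $\mathbf{R}\succ0$, the cost of $\K$ when $\bxi\sim\PP$ is
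\begin{equation*}
J(\K,\PP)=\E_{\PP}\big[\mathbf{x}^\top\mathbf{Q}\mathbf{x}+\mathbf{u}^\top\mathbf{R}\mathbf{u}\big]\,.
\end{equation*}
The true law $\Ptrue$ has mean zero and covariance $\Strue\succ0$, and it satisfies the following tail condition, in which necessarily $\tau\geq1$.

\begin{assumption}
\label{ass:tails}
For some $\gamma>2$ and $\tau>0$, we have $\E_{\Ptrue}[e^{\|\bxi\|^\gamma}]\leq\tau$.
\end{assumption}

The designer observes independent samples $\bxi^1,\dots,\bxi^N$ from $\Ptrue$, with average $\bar{\bxi}$. The centered empirical law $\Pemp$ puts mass $1/N$ on each $\bxi^k-\bar{\bxi}$ and has covariance
\begin{equation}
\label{eq:sample_cov}
\Semp=\frac1N\sum_{k=1}^N\bxi^k(\bxi^k)^\top-\bar{\bxi}\bar{\bxi}^\top\,.
\end{equation}
The Wasserstein distance $\mathbb{W}(\Pemp,\PP)$ is the infimum of $(\E\|\bxi-\hat{\bxi}\|^2)^{1/2}$ over all couplings of $\hat{\bxi}\sim\Pemp$ and $\bxi\sim\PP$. The ambiguity set $\ball$ consists of the zero mean laws $\PP$ with $\mathbb{W}(\Pemp,\PP)\leq\rho$, and the DR cost is
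\begin{equation*}
\Jdr(\K)=\sup_{\PP\in\ball}J(\K,\PP)\,.
\end{equation*}
Let $\Kdr$ and $\Kopt$ denote minimizers over $\mathcal{K}$ of $\Jdr$ and $J(\cdot,\Ptrue)$, respectively.

To state the result of~\cite{martin2026}, we set
\begin{equation*}
\alpha^\star=\lambda_{\min}^{-1/2}(\Strue)\,,\quad
\hat\beta=\lambda_{\max}^{1/2}(\Semp)\,,\quad
\bar\rho=\rho(2\hat\beta+\rho)\,,
\end{equation*}
and we let $g_q(s)=s^{1/q}$ for $0<s\leq1$ and $g_q(s)=s^{1/\gamma}$ for $s>1$. The radius prescribed there is
\begin{equation}
\label{eq:old_radius}
\rho^\star(N,\zeta)=g_d\!\left(\frac{\log(2c_1/\zeta)}{c_2N}\right)+\rho_\mu^\star\,,
\end{equation}
where $\rho_\mu^\star\geq0$ is a correction for centering that has order $N^{-1/2}$ and involves a third constant $c_3$. Under Assumption~\ref{ass:tails} and for $d>4$, \cite[Theorem~1]{martin2026} asserts the following. There are $c_1,c_2,c_3>0$, depending only on $\gamma$, $\tau$, and $d$, such that for every $N$, every $\zeta\in(0,1]$, and every $\rho\geq\rho^\star(N,\zeta)$,
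\begin{equation}
\label{eq:target}
J(\Kdr,\Ptrue)\leq\big(1+2\bar\rho\,\asq\big)J(\Kopt,\Ptrue)
\end{equation}
with probability at least $1-\zeta$. We address two questions.

\begin{mdframed}[hidealllines=true,backgroundcolor=black!5]
\begin{enumerate}[leftmargin=*]
\item Can~\eqref{eq:target} be proved from first principles, with no estimate of $\mathbb{W}(\Pemp,\Ptrue)$?
\item How many samples does such an argument need to certify a relative suboptimality of $\epsilon$?
\end{enumerate}
\end{mdframed}

\section{Main Results}
Section~\ref{subsec:analysis} answers both questions. We first derive~\eqref{eq:target} from a deterministic condition on $\Semp$, and then check that this condition holds with high probability. Section~\ref{subsec:comparison} relates the outcome to the argument of~\cite{martin2026}.

\subsection{Suboptimality and sample complexity analysis}
\label{subsec:analysis}
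Fix $\K\in\mathcal{K}$. By induction on $t$ in~\eqref{eq:system}, the trajectories are linear in $\bxi$, so $\mathbf{x}^\top\mathbf{Q}\mathbf{x}+\mathbf{u}^\top\mathbf{R}\mathbf{u}=\|\M_\K\bxi\|^2$ for some matrix $\M_\K$. A zero mean law $\PP$ with covariance $\bm{\Sigma}$ therefore has cost
\begin{equation}
\label{eq:trace}
J(\K,\PP)=\E_\PP\|\M_\K\bxi\|^2=\operatorname{Tr}(\M_\K\bm{\Sigma}\M_\K^\top)\,.
\end{equation}
This is linear in $\bm{\Sigma}$ and monotone in the Loewner order. In particular,
\begin{equation}
\label{eq:frobenius}
J(\K,\Pemp)\leq\hat\beta^2\|\M_\K\|_F^2\,,\quad
\|\M_\K\|_F^2\leq\asq J(\K,\Ptrue)\,.
\end{equation}
Our first lemma limits how far the adversary can move the cost.

\begin{lemma}
\label{le:cost}
For all $\K\in\mathcal{K}$ and $\PP\in\ball$,
\begin{equation*}
|J(\K,\PP)-J(\K,\Pemp)|\leq\bar\rho\,\|\M_\K\|_F^2\,.
\end{equation*}
\end{lemma}
\begin{proof}
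Let $a=J(\K,\PP)^{1/2}$ and $b=J(\K,\Pemp)^{1/2}$. Under any coupling, these are the $L^2$ norms of $\M_\K\bxi$ and $\M_\K\hat{\bxi}$, so $|a-b|\leq\|\M_\K\|_F(\E\|\bxi-\hat{\bxi}\|^2)^{1/2}$. The infimum over couplings gives $|a-b|\leq\rho\|\M_\K\|_F$. By~\eqref{eq:frobenius}, we then have $a+b\leq(2\hat\beta+\rho)\|\M_\K\|_F$. Multiplying these two bounds proves the claim.
\end{proof}

The next result is the key step. It exhibits a member of the ambiguity set that can stand in for $\Ptrue$.

\begin{proposition}
\label{prop:noise}
If $\|\Semp-\Strue\|_2\leq\rho^2/d$, then
\begin{equation}
\label{eq:sharper}
J(\Kdr,\Ptrue)\leq\Big(1+\big(\bar\rho+\tfrac{\rho^2}{d}\big)\asq\Big)J(\Kopt,\Ptrue)\,.
\end{equation}
Since $\rho^2/d\leq\bar\rho$, the bound~\eqref{eq:target} holds as well.
\end{proposition}
\begin{proof}
Let $\tilde\PP$ be the law of $\hat{\bxi}+\mathbf{z}$, where $\hat{\bxi}\sim\Pemp$ and $\mathbf{z}\sim\mathcal{N}(0,\frac{\rho^2}{d}\mathbf{I})$ are independent. This law has mean zero and $\E\|\mathbf{z}\|^2=\rho^2$, so $\tilde\PP\in\ball$. Its covariance is $\Semp+\frac{\rho^2}{d}\mathbf{I}\succeq\Strue$. Hence
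\begin{subequations}
\label{eq:chain}
\begin{align}
J(\Kdr,\Ptrue)&\leq J(\Kdr,\tilde\PP)\leq\Jdr(\Kdr)\leq\Jdr(\Kopt)\label{eq:chain_a}\\
&\leq J(\Kopt,\Pemp)+\bar\rho\,\|\M_{\Kopt}\|_F^2\label{eq:chain_b}\\
&\leq J(\Kopt,\Ptrue)+\big(\bar\rho+\tfrac{\rho^2}{d}\big)\|\M_{\Kopt}\|_F^2\,.\label{eq:chain_c}
\end{align}
\end{subequations}
Here~\eqref{eq:chain_a} uses, in order, the monotonicity of~\eqref{eq:trace}, the membership $\tilde\PP\in\ball$, and the optimality of $\Kdr$. Step~\eqref{eq:chain_b} is Lemma~\ref{le:cost}, and~\eqref{eq:chain_c} uses $\Semp\preceq\Strue+\frac{\rho^2}{d}\mathbf{I}$. The second inequality in~\eqref{eq:frobenius} now gives~\eqref{eq:sharper}.
\end{proof}

It remains to estimate the sample covariance. The textbook Chernoff method~\cite{boucheron2013} suffices, and we carry it out in full.

\begin{lemma}
\label{le:concentration}
Let Assumption~\ref{ass:tails} hold, let $\zeta\in(0,1]$, and set $s=\log(4d^2/\zeta)/N$. With probability at least $1-\zeta$,
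\begin{equation*}
\|\Semp-\Strue\|_2\leq16\,d\,\tau\,g_4(s)^2\,.
\end{equation*}
\end{lemma}
\begin{proof}
Suppose first that $s\leq1$. Let $Y$ be one of the at most $4d^2$ variables $\pm\xi_i$ and $\pm\xi_i\xi_j$ formed from the coordinates of $\bxi\sim\Ptrue$, and let $\bar Y$ be its sample average. Since $|Y|\leq1+\|\bxi\|^\gamma$, we have $\E e^{|Y|}\leq e\tau$. For $\lambda\in(0,1]$, the exponential series gives $e^{\lambda Y}\leq1+\lambda Y+\lambda^2e^{|Y|}$, and thus $\E e^{\lambda Y}\leq\exp(\lambda\E Y+e\tau\lambda^2)$. By independence and Markov's inequality,
\begin{equation*}
\Pr(\bar Y-\E Y>\theta)\leq\exp\big(N(e\tau\lambda^2-\lambda\theta)\big)\,.
\end{equation*}
For $\lambda=\sqrt{s/(e\tau)}$ and $\theta=2\sqrt{e\tau s}$, the right-hand side is $e^{-Ns}=\zeta/(4d^2)$. So, with probability at least $1-\zeta$, all these averages are within $\theta$ of their means. By~\eqref{eq:sample_cov} and $\E\bxi=0$, every entry of $\Semp-\Strue$ then has modulus at most
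\begin{equation*}
\theta+\theta^2\leq(2\sqrt e+4e)\,\tau\sqrt s\leq16\,\tau\sqrt s\,,
\end{equation*}
and the operator norm is at most $d$ times this bound.

Suppose now that $s>1$, so that $s+\log\tau\leq\tau s$. Markov's inequality applied to $\exp(\sum_k\|\bxi^k\|^\gamma)$ gives
\begin{equation*}
\Pr\Big(\frac1N\sum_{k=1}^N\|\bxi^k\|^\gamma>\tau s\Big)\leq\tau^Ne^{-N\tau s}\leq e^{-Ns}\leq\zeta\,,
\end{equation*}
and Jensen's inequality gives $\E\|\bxi\|^\gamma\leq\log\tau\leq\tau s$. Outside the displayed event, a second use of Jensen's inequality bounds both $\frac1N\sum_k\|\bxi^k\|^2\geq\operatorname{Tr}\Semp$ and $\E\|\bxi\|^2=\operatorname{Tr}\Strue$ by $(\tau s)^{2/\gamma}\leq\tau g_4(s)^2$. Both matrices thus lie between $0$ and $\tau g_4(s)^2\mathbf{I}$, so their difference has norm at most $\tau g_4(s)^2$.
\end{proof}

Putting the last two results together answers question~1).

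\begin{theorem}
\label{th:main}
Let Assumption~\ref{ass:tails} hold, and let $d,N\geq1$ and $\zeta\in(0,1]$. With probability at least $1-\zeta$, the bounds~\eqref{eq:sharper} and~\eqref{eq:target} hold simultaneously for all
\begin{equation}
\label{eq:new_radius}
\rho\geq\rho^\circ(N,\zeta):=4d\sqrt\tau\;g_4\!\left(\frac{\log(4d^2/\zeta)}{N}\right).
\end{equation}
In particular, \cite[Theorem~1]{martin2026} holds with $c_1=2d^2$, $c_2=(4d\sqrt\tau)^{-\max\{4,\gamma\}}$, and any $c_3>0$.
\end{theorem}
\begin{proof}
With $s$ as in Lemma~\ref{le:concentration}, condition~\eqref{eq:new_radius} reads $\rho^2/d\geq16\,d\,\tau g_4(s)^2$. On the event of that lemma, Proposition~\ref{prop:noise} therefore applies to every such $\rho$.

For the last claim, we check that $\rho^\star\geq\rho^\circ$ when $d>4$. We have $g_d\geq g_4$, and $\log g_4(s)$ is a continuous piecewise linear function of $\log s$ with slopes $1/4$ and $1/\gamma$. As $c_2\leq1$, formula~\eqref{eq:old_radius} yields
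\begin{equation*}
\rho^\star\geq g_4(s/c_2)\geq c_2^{-1/\max\{4,\gamma\}}g_4(s)=\rho^\circ\,.\qedhere
\end{equation*}
\end{proof}

The proof of the main theorem is now complete. For question~2), \cite[Corollary~1]{martin2026} requires a number of samples of order $\epsilon^{-d}$ as $\epsilon\to0$. That number is allowed to depend on $\alpha^\star$, and with this freedom our two lemmas give order $\epsilon^{-2}$ for the same radius and all smaller ones.

\begin{corollary}
\label{co:samples}
Let Assumption~\ref{ass:tails} hold, let $\epsilon>0$ and $\zeta\in(0,1]$, and suppose that
\begin{equation*}
N\geq\Big(32\,d\,\tau\,\asq\big(1+\tfrac2\epsilon\big)\Big)^2\log(4d^2/\zeta)\,.
\end{equation*}
With probability at least $1-\zeta$, we have $J(\Kdr,\Ptrue)\leq(1+\epsilon)J(\Kopt,\Ptrue)$ for all $0\leq\rho\leq\big(\hat\beta^2+\frac{\epsilon}{2\asq}\big)^{1/2}-\hat\beta$.
\end{corollary}
\begin{proof}
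Let $\eta=\epsilon/(4+2\epsilon)$ and let $s$ be as in Lemma~\ref{le:concentration}. The conditions on $N$ and $\rho$ say that $16\,d\,\tau\asq\sqrt s\leq\eta$ and $\bar\rho\,\asq\leq\epsilon/2$. Since $\lambda_{\min}(\Strue)\leq\E[1+\|\bxi\|^\gamma]\leq\tau$, the first of these forces $s\leq1$. On the event of Lemma~\ref{le:concentration}, we thus have $\|\Semp-\Strue\|_2\leq\eta\lambda_{\min}(\Strue)$, and so $(1-\eta)\Strue\preceq\Semp\preceq(1+\eta)\Strue$. Arguing as in~\eqref{eq:chain}, with $\Pemp$ in place of $\tilde\PP$, we obtain
\begin{align*}
(1-\eta)J(\Kdr,\Ptrue)&\leq J(\Kdr,\Pemp)\leq\Jdr(\Kopt)\\
&\leq\big(1+\eta+\tfrac\epsilon2\big)J(\Kopt,\Ptrue)\,.
\end{align*}
The claim follows because $1+\eta+\frac\epsilon2=(1-\eta)(1+\epsilon)$.
\end{proof}

\subsection{Comparison with the original argument}
\label{subsec:comparison}
Theorem~\ref{th:main} keeps the hypotheses of~\cite[Theorem~1]{martin2026}, both branches of its radius, and the independence of that radius from $\Strue$ and from the system. It also covers $d\leq4$ and radii chosen from the data. We do not reprove the intermediate statement~\cite[Lemma~2]{martin2026} that the ball contains $\Ptrue$. The following remarks explain how that statement relates to our proof.

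\begin{remark}
The constants in~\cite{martin2026} are left unspecified, and are chosen so that $\Ptrue\in\ball$ with probability at least $1-\zeta$. Our argument gives~\eqref{eq:target} for any constants with that property too. Indeed, when $\Ptrue\in\ball$, we may take $\tilde\PP=\Ptrue$ in~\eqref{eq:chain_a}, and Lemma~\ref{le:cost} gives~\eqref{eq:chain_c} with $\bar\rho$ in place of $\rho^2/d$.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} applies at radii where the ball cannot contain $\Ptrue$, as a classical volume argument shows~\cite{dudley1969}. Suppose that $\Ptrue$ has a bounded density. For a small enough $c>0$, any $N$ Euclidean balls of radius $cN^{-1/d}$ carry at most half of its mass. Hence $\mathbb{W}(\Pemp,\Ptrue)\geq cN^{-1/d}/\sqrt2$ for every dataset. For $d>4$, fixed $\zeta$, and large $N$, this exceeds $\rho^\circ(N,\zeta)=\mathcal{O}(N^{-1/4})$.
\end{remark}

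\section{Conclusion}
We gave an elementary proof of the bound of Martin and Belgioioso on the price of distributional robustness in linear quadratic control. A noisy copy of the empirical law takes over the role of the true law in the ambiguity set, so the only statistical input is an estimate of the sample covariance. This yields explicit constants and removes the dimension from the exponents of the radius and of the sample complexity. We have not optimized the prefactors, and their best dependence on $d$ and $\tau$ is a natural next question.

\end{document}
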